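\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\BB}{\mathbb{B}^{(r)}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\halmos}{\quad\hfill\mbox{$\Box$}\medskip}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}\ }

\title{Trimmed Poisson-Dirichlet Distributions and an Arcsine Law Smooth Only at the Irrationals}
\author{Claude}
\date{Autonomous unpublished manuscript}

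\begin{document}
\maketitle

\begin{abstract}
Delete the $r$ largest jumps of an $\alpha$-stable subordinator on $[0,1]$ and normalise the others, to obtain the $\PD_\alpha^{(r)}$ distribution of Ipsen and Maller. Mark the terms independently with probability $p\in(0,1)$. When $r=0$ the marked mass follows Lamperti's generalised arcsine law, whose density is analytic on $(0,1)$. We show that for every $r>0$ and $0<\alpha<1$ the density $f$ is infinitely differentiable at $x\in(0,1)$ if and only if $x$ is irrational. We compute the singularity at each rational, and prove that at each irrational
\[
\limsup_{m\to\infty}\frac{\log|f^{(m)}(x)|}{m\log m}=1+\mu(x),
\]
where $\mu(x)$ is the irrationality exponent. An example is the fraction of time a Brownian motion is positive once its longest excursion has been removed. The characterisation of the smooth points extends to $\PD(\alpha,\theta)$, $0<\alpha<1$, $\theta>0$, with its $r\ge1$ largest terms deleted, and so to the Brownian bridge.
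\end{abstract}

\section{Introduction}\label{intro}

The time spent positive by a Brownian motion on $[0,1]$ has the arcsine distribution. If the final, incomplete excursion is discarded, the positive fraction of the remaining time is uniform. Both facts are due to \citet{Levy}. What is the law of this fraction if we discard the \emph{longest} excursion instead?

The ranked excursion lengths, the incomplete one included, have the $\PD_{1/2}$ distribution of \citet{Kingman}; see \citet{PY92}. The signs are independent fair coin tosses. Removing the $r$ largest terms from a $\PD_\alpha$ sequence and renormalising gives the distribution $\PD_\alpha^{(r)}$ of \citet{IM} (hereafter IM). So the general form of our question is to find the law of
\[
A=\sum_{j\ge1}\xi_jV_j^{(r)},
\]
where $(V_j^{(r)})$ is $\PD_\alpha^{(r)}$ and the $\xi_j$ are independent Bernoulli$(p)$ marks, $0<p<1$. This is also the mass given to a fixed set by a random probability measure with $\PD_\alpha^{(r)}$ weights.

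Without trimming the answer is the law of \citet{Lamperti}. It has been extended to several types of mark by \citet{BPY}, and corresponding results for means of Dirichlet and $\PD(\alpha,\theta)$ random measures are in \citet{CR} and \citet{JLP}. \citet{Pitman} surveys this theory, and \citet{Basrak} gives a recent treatment. For $\PD_\alpha^{(r)}$ there are results on size-biased sampling (IM), on limits in the parameters \citep{IMS} and on invariance under thinning \citep{VGS}, but we have found no study of its arcsine law.

That law turns out to depend on the arithmetic of its argument. For every $r>0$ and $0<\alpha<1$, the distribution function of $A$ has a singularity of exact order
\[
\beta_n=(1+\alpha)n+\alpha r
\]
at each fraction $k/n\in(0,1)$ in lowest terms, and has derivatives of all orders at each irrational (Theorem \ref{rat}). At an irrational $x$, the $m$th derivative is at most $m^{(1+\mu(x)+o(1))m}$ in modulus and reaches this size along a subsequence, where $\mu(x)$ is the irrationality exponent (Theorem \ref{irr}). In particular the Taylor series has radius of convergence zero wherever it exists. The first of these results also holds when $r\in\N$ largest terms are deleted from $\PD(\alpha,\theta)$, $\theta>0$ (Theorem \ref{two}).

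The closest earlier phenomenon is that described by \citet{DF}. The laws of the largest term, the second largest term and the sum of squares of a randomly broken mass are singular at the points $1/n$. Those singularities are isolated in $(0,1)$. Ours are dense, and they occur for a functional which has none in $(0,1)$ before trimming. \citet{Fabius} gave a nowhere analytic distribution function, but his is infinitely differentiable everywhere.

We start from IM's representation of $\PD_\alpha^{(r)}$ by the negative binomial point process of \citet{Gregoire}. A binomial expansion of its Laplace functional writes the distribution function as a series with one term for each pair $(n,k)$. Each term is a Cauchy integral with a branch point at $k/n$. The main difficulty, at an irrational point, is to exclude cancellation between the many nearby branch points. Section \ref{main} contains the results and proofs, Section \ref{dis} gives some consequences, and a Diophantine proposition is proved in the Appendix.

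\section{The Arcsine Law of a Trimmed Stable Subordinator}\label{main}

Throughout, $0<\alpha<1$, $0<p<1$, $q=1-p$ and $r>0$ are fixed. Write $r^{(n)}=r(r+1)\cdots(r+n-1)$, and let $\Gamma_a$ denote a Gamma$(a,1)$ random variable. Complex powers take their principal values unless we say otherwise.

\subsection{The Negative Binomial Point Process and the Trimmed Arcsine Law}

Let $\tilde\Lambda(\rmd y)=\alpha y^{-\alpha-1}{\bf 1}_{\{0<y<1\}}\rmd y$. The negative binomial point process $\BB$ is, conditionally on $\Gamma_r$, a Poisson process with intensity $\Gamma_r\tilde\Lambda$. Denote its ranked points by $J_r(1)>J_r(2)>\cdots$ and their sum by ${}^{(r)}T$. Then $\PD_\alpha^{(r)}$ is the law of
\[
V_j^{(r)}=J_r(j)/{}^{(r)}T,\quad j\in\N.
\]
For $r\in\N$ we may take $J_r(j)=\Delta S_1^{(r+j)}/\Delta S_1^{(r)}$, where the $\Delta S_1^{(j)}$ are the ranked jumps on $[0,1]$ of an $\alpha$-stable subordinator $S$ (IM, Prop.~2.1). So this agrees with the description by trimming.

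\begin{definition}\label{defA}
Let $(\xi_j)$ be i.i.d.\ Bernoulli$(p)$, independent of $(\Gamma_r,\BB)$. The trimmed arcsine law is the distribution of $A=\sum_j\xi_jV_j^{(r)}$. We write $F(x)=\PP(A\le x)$.
\end{definition}

Note that $0<A<1$ a.s. Define the entire functions
\[
\psi(\lambda)=1+\int_0^1(1-e^{-\lambda y})\tilde\Lambda(\rmd y),\qquad
D(t,z)=p\,\psi(\ii t(1-z))+q\,\psi(-\ii tz).
\]
For $\lambda\notin(-\infty,0]$ put $h(\lambda)=\EE(1+\Gamma_1/\lambda)^{-1-\alpha}$. Since $|1+\zeta|\ge2^{-1/2}$ when $|\arg\zeta|\le3\pi/4$, we have
\begin{equation}\label{hb}
|h(\lambda)|\le2\quad\text{and}\quad h(\lambda)=1+O(1/|\lambda|),\qquad|\arg\lambda|\le3\pi/4.
\end{equation}
Write the integral in $\psi$ as $\int_0^\infty-\int_1^\infty$. This gives
$\psi(\lambda)=\Gamma(1-\alpha)\lambda^\alpha+\alpha\lambda^{-1}e^{-\lambda}h(\lambda)$
for $\lambda>0$, hence for all $\lambda\notin(-\infty,0]$. So for $t>0$ and $0<\re z<1$,
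\begin{equation}\label{split}
D(t,z)=(\ii t)^\alpha L(z)+\frac{\alpha}{\ii t}\Big(\frac{p\,h(\ii t(1-z))}{1-z}e^{-\ii t(1-z)}-\frac{q\,h(-\ii tz)}{z}e^{\ii tz}\Big),
\end{equation}
where
\[
L(z)=\Gamma(1-\alpha)\big(p(1-z)^\alpha+q\,e^{-\ii\pi\alpha}z^\alpha\big).
\]
For $0<x<1$ write $L(x)=|L(x)|e^{-\ii\vartheta(x)}$, with $0<\vartheta(x)<\pi\alpha$. Differentiation gives
\begin{equation}\label{lam}
\frac{\vartheta'(x)}{\pi\alpha}=\frac{\sin\pi\alpha}{\pi}\,
\frac{pq\,x^{\alpha-1}(1-x)^{\alpha-1}}{|p(1-x)^\alpha+qe^{\ii\pi\alpha}x^\alpha|^2}>0.
\end{equation}
This is Lamperti's density, so $\vartheta/(\pi\alpha)$ is the distribution function in the untrimmed case.

\begin{proposition}\label{inv}
The function $F$ is continuous, and
\begin{equation}\label{Finv}
F(x)=\frac12+\frac1\pi\int_0^\infty\im\big(D(t,x)^{-r}\big)\frac{\rmd t}{t},\quad0<x<1.
\end{equation}
\end{proposition}

\pf{Proposition \ref{inv}}
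The variable $Z_x=\sum_j(\xi_j-x)J_r(j)$ has the sign of $A-x$. For real $t$ we have $\re D(t,x)\ge1$, and conditioning on $\Gamma_r$ gives
\[
\EE e^{-\ii tZ_x}=\EE e^{-\Gamma_r(D(t,x)-1)}=D(t,x)^{-r}.
\]
By the inversion formula of \citet{GP}, the RHS of \eqref{Finv} equals $\PP(Z_x<0)+\frac12\PP(Z_x=0)=\frac12(F(x-)+F(x))$. Locally uniformly in $x$, the integrand is bounded near $t=0$ and, by \eqref{split}, is $O(t^{-1-\alpha r})$ at infinity. So the RHS is continuous and $F$ has no jumps.
\halmos

\begin{remark}
Passing from $A$ to $Z_x$ is the usual approach to means of normalised random measures; see \citet{RLP}. Expanding about the stable part of $\psi$, as we do next, is classical in the study of the longest excursion; see \citet{Wendel} and \citet{PY97}.
\end{remark}

\subsection{An Expansion Indexed by Fractions}

Fix $x_0\in(0,1)$. Choose $\rho>0$ so small that on the disc $U=\{z:|z-x_0|\le4\rho\}$ we have $8\rho\le\re z\le1-8\rho$ and $-\pi\alpha<\arg L(z)<0$, and so that
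\begin{equation}\label{rho}
(1+r)\rho\,\vartheta'(x)\le1,\quad x\in U\cap\R.
\end{equation}
Then $\rho\le1/16$, and $|\arg z|,|\arg(1-z)|\le\pi/6$ on $U$. Let $I=(x_0-\rho,x_0+\rho)$. The letter $C$ denotes constants which depend only on $\alpha,p,r,x_0,\rho$ and the cut-off $\tau$ below, and which may change from line to line.

For $n\in\N$ and $0\le k\le n$ set $\beta_n=(1+\alpha)n+\alpha r$ and
\begin{align}
c_{n,k}(z)&=\frac{(-1)^kr^{(n)}\alpha^n}{k!\,(n-k)!}\Big(\frac p{1-z}\Big)^k\Big(\frac qz\Big)^{n-k}L(z)^{-n-r},\label{cnk}\\
a_{n,k}(t,z)&=c_{n,k}(z)\,h(\ii t(1-z))^k\,h(-\ii tz)^{n-k}.\nonumber
\end{align}
The ratio $r^{(n)}/n!$ lies between $1$ and $r^n$. Together with \eqref{hb}, this shows that for some $C_0\ge1$,
\begin{equation}\label{cb}
C_0^{-n}\le|c_{n,k}(z)|\le C_0^n,\qquad|a_{n,k}(t,z)|\le C_0^n,\qquad z\in U,\ t>0.
\end{equation}
Fix $\tau\ge\max(8C_0,1/\rho)$ so large that, for $t\ge\tau$ and $z\in I$, the second term in \eqref{split} has at most half the modulus of the first. For $x\in I$ define
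\begin{equation}\label{Gnk}
G_{n,k}(x)=\int_\tau^\infty(\ii t)^{-\beta_n}a_{n,k}(t,x)e^{\ii t(nx-k)}\frac{\rmd t}t,\qquad F_{n,k}=\frac1\pi\im G_{n,k}.
\end{equation}

\begin{proposition}\label{series}
{\rm (i)} On $I$ we have $F=F_*+\sum_{n\ge1}\sum_{k=0}^nF_{n,k}$, with $F_*$ real analytic.

{\rm (ii)} For each integer $m\ge0$, $F_{n,k}$ is of class $\mathcal C^m$ on $I$ if $m<\beta_n$, and
\[
\sum_{n>m}\sum_{k=0}^n\sup_I|F_{n,k}^{(m)}|\le C^{m+1}m!.
\]
\end{proposition}

\pf{Proposition \ref{series}}
(i) The range $t\le\tau$ in \eqref{Finv} contributes $\pi^{-1}\im\int_0^\tau(D(t,x)^{-r}-1)\,\rmd t/t$. This is real analytic, because $\re D(t,z)>1/2$ for $0\le t\le\tau$ and $z$ in a complex neighbourhood of $I$. For $t\ge\tau$, \eqref{split} and the binomial series give
\[
D(t,x)^{-r}=(\ii t)^{-\alpha r}L(x)^{-r}+\sum_{n\ge1}\sum_{k=0}^n(\ii t)^{-\beta_n}a_{n,k}(t,x)e^{\ii t(nx-k)}.
\]
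The branches agree since $(\ii t)^\alpha L(x)$ has argument $\pi\alpha/2-\vartheta(x)\in(-\pi/2,\pi/2)$. By \eqref{cb} we may integrate term by term, and the first term gives an analytic function.

(ii) Leibniz's rule, Cauchy's inequalities and \eqref{cb} give, for $x\in I$,
\[
\big|\partial_x^m\big(a_{n,k}(t,x)e^{\ii t(nx-k)}\big)\big|\le C_0^n(m/\rho+nt)^m.
\]
So \eqref{Gnk} can be differentiated $m$ times under the integral when $m<\beta_n$. If $n>m$, then
\[
|G_{n,k}^{(m)}(x)|\le C_0^n(2n)^m\int_\tau^\infty t^{m-n-1}\rmd t\le8^{-n}(2n\tau)^m\le(e/8)^n(2\tau)^mm!.
\]
Now sum over $k$ and $n$.
\halmos

To differentiate beyond order $\beta_n$ we turn \eqref{Gnk} into a Cauchy integral. Fix $n,k$ and write $\beta=\beta_n$. Let $W_1,\dots,W_n$ be the first $n$ coordinates of a Dirichlet$(1,\dots,1,\beta+1-n)$ vector, and put
\[
H(s,z)=\EE\Big[\prod_{j\le k}\Big(1+\frac{sW_j}{1-z}\Big)^{-1-\alpha}\prod_{k<j\le n}\Big(1-\frac{sW_j}{z}\Big)^{-1-\alpha}\Big],\quad z\in U.
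\]
If $s$ is purely imaginary or $|s|\le2\rho$, each factor has modulus at most $2$. If $s,z$ are real and $|s|\le2\rho$, each factor is at least $1/2$. In these two cases, respectively,
\begin{equation}\label{Hb}
|H(s,z)|\le2^n\qquad\text{and}\qquad H(s,z)\ge2^{-n}.
\end{equation}

\begin{proposition}\label{cauchy}
{\rm (i)} If $x_0\ne k/n$, then $F_{n,k}$ is real analytic near $x_0$. If $|nx_0-k|\ge\rho/4$, then $|F_{n,k}^{(m)}(x_0)|\le m!\,C^n(Cn)^m$ for all $m$.

{\rm (ii)} Suppose $|nx_0-k|<\rho/4$. For $|s|\le2\rho$ put $y_s=(k+s)/n\in U$ and
\[
\Phi(s)=c_{n,k}(y_s)H(s,y_s)/\Gamma(\beta+1).
\]
There is a function $R$, analytic and bounded by $C^n$ on $\{|u|\le\rho/2\}$, such that
\begin{equation}\label{local}
G_{n,k}(y_u)=\int_0^{-\ii\rho}\frac{s^\beta\Phi(s)}{s-u}\,\rmd s+R(u),\quad-\rho/2\le u\le\rho/2.
\end{equation}
\end{proposition}

\pf{Proposition \ref{cauchy}}
If $\Gamma_{\beta+1}$ is independent of $(W_j)$, the products $\Gamma_{\beta+1}W_j$ are i.i.d.\ standard exponential. Therefore
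\[
h(\ii t(1-x))^kh(-\ii tx)^{n-k}=\EE H\Big(\frac{\Gamma_{\beta+1}}{\ii t},x\Big)
=\int_0^\infty\frac{t^{\beta+1}\sigma^\beta e^{-t\sigma}}{\Gamma(\beta+1)}H(-\ii\sigma,x)\,\rmd\sigma.
\]
Insert this in \eqref{Gnk}, integrate over $t$ first, and put $s=-\ii\sigma$. With $u=nx-k$ we obtain
\begin{equation}\label{glob}
G_{n,k}(x)=\int_0^{-\ii\infty}\frac{s^\beta N(s,u)}{s-u}\,\rmd s,\qquad
N(s,u)=\frac{c_{n,k}(x)H(s,x)e^{-\ii\tau(s-u)}}{\Gamma(\beta+1)}.
\end{equation}

(i) The integral in \eqref{glob} is analytic at every interior point $x$ of $U$ with $\re u\ne0$. Suppose $|nx_0-k|\ge\rho/4$. On the disc $|x-x_0|\le\rho/(8n)$ we have $|s-u|\ge\rho/8$ and $|\im u|\le\rho$. Also $\int_0^\infty\sigma^\beta e^{-\tau\sigma}\rmd\sigma\le\Gamma(\beta+1)$. By \eqref{cb} and \eqref{Hb}, the integral is bounded by $C^n$ on this disc. Apply Cauchy's inequalities.

(ii) For the same reasons, the part of \eqref{glob} with $|s|\ge\rho$ is analytic and bounded by $C^n$ for $|u|\le\rho/2$. On $\{|s|,|u|\le2\rho\}$ the function $N$ is analytic and bounded by $C^n$, and $N(s,s)=\Phi(s)$. By the maximum principle in $u$, the quotient $(N(s,u)-\Phi(s))/(s-u)$ is analytic and bounded by $C^n$ on $\{|s|,|u|\le\rho\}$. Its contribution can be absorbed in $R$.
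\halmos

\subsection{Rational Points}

\begin{theorem}\label{rat}
Let $0<\alpha<1$, $0<p<1$ and $r>0$.

{\rm (i)} For each $m\in\N$, $F$ is of class $\mathcal C^m$ on $(0,1)$ outside the finite set $\{k/n:0<k<n,\ \beta_n\le m\}$. In particular, $A$ has a density $f$ which is continuously differentiable on $(0,1)$.

{\rm (ii)} Let $x_0=k/n\in(0,1)$ be in lowest terms. Put $\beta=\beta_n$, $u=nx-k$,
\[
\omega=(n+r)\vartheta(x_0),\qquad B=(-1)^{k+1}|c_{n,k}(x_0)|/\Gamma(\beta+1)\ne0,
\]
and
\begin{equation}\label{sing}
F_{\rm sing}(x)=
\begin{cases}
B|u|^\beta\,\dfrac{\sin(\omega-\pi\beta{\bf 1}_{\{u>0\}})}{\sin\pi\beta},&\beta\notin\N,\\[2ex]
Bu^\beta\Big(\dfrac{\sin\omega}{\pi}\log|u|-{\bf 1}_{\{u>0\}}\cos\omega\Big),&\beta\in\N.
\end{cases}
\end{equation}
Then $F-F_{\rm sing}$ is of class $\mathcal C^{\lceil\beta\rceil}$ near $x_0$, and $F$ has no derivative of order $\lceil\beta\rceil$ at $x_0$.

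{\rm (iii)} The density $f$ has derivatives of all orders at $x\in(0,1)$ if and only if $x$ is irrational.
\end{theorem}

\pf{Theorem \ref{rat}}
(i) Take $x_0$ outside the stated set. By Proposition \ref{series}, the terms with $\beta_n>m$ sum to a $\mathcal C^m$ function. The finitely many others are analytic near $x_0$, by Proposition \ref{cauchy}(i). For $m=2$ the set is empty, since $\beta_2>2$.

(ii) For $j>n$ we have $\beta_j>\beta+1>\lceil\beta\rceil$. For $j\le n$, the only pair $(j,l)$ with $l/j=x_0$ is $(n,k)$. The argument for (i) therefore shows that $F-F_{n,k}$ is $\mathcal C^{\lceil\beta\rceil}$ near $x_0$.

Since $(\Phi(s)-\Phi(u))/(s-u)$ is analytic, \eqref{local} shows that $G_{n,k}(x)-\Phi(u)Q(u)$ is analytic near $u=0$, where
\[
Q(u)=\int_0^{-\ii\rho}\frac{s^\beta}{s-u}\,\rmd s.
\]
The function $Q$ is analytic off the path and bounded near $0$. By the Plemelj formula, its boundary value from $\re u>0$ exceeds that from $\re u<0$ by $2\pi\ii u^\beta$. Taking $-3\pi/2<\arg(-u)<\pi/2$, the function
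\[
Q_0(u)=-\frac{\pi(-u)^\beta}{\sin\pi\beta}\quad(\beta\notin\N),\qquad Q_0(u)=-u^\beta\log(-u)\quad(\beta\in\N)
\]
has the same jump. So $Q-Q_0$ is analytic near $0$. On the real line, $(\Phi(u)-\Phi(0))Q_0(u)$ is $\mathcal C^{\lceil\beta\rceil}$ near $0$. Finally $\Phi(0)=-Be^{\ii\omega}$, so that $\pi^{-1}\im(\Phi(0)Q_0(u))=F_{\rm sing}(x)$. This proves the first assertion.

When $\beta\notin\N$, the numbers $\sin\omega$ and $\sin(\omega-\pi\beta)$ are not both zero. Neither are $\sin\omega$ and $\cos\omega$. So in both cases of \eqref{sing}, $F_{\rm sing}$ has no derivative of order $\lceil\beta\rceil$ at $x_0$.

(iii) follows from (i) and (ii).
\halmos

\begin{remark}
(i) For Brownian motion with its longest excursion removed, $\alpha=p=1/2$ and $r=1$. Here $|L(x)|=\sqrt\pi/2$, $\vartheta(x)=\arcsin\sqrt x$ and $\beta_n=(3n+1)/2$. The strongest singularity in $(0,1)$ is at $1/2$, near which
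\[
f(x)=\frac{256}{15\pi^2}\,\big|x-\tfrac12\big|^{5/2}+\text{a function of class }\mathcal C^3.
\]
The density has singularities of order $4$ at $1/3$ and $2/3$, of order $11/2$ at $1/4$ and $3/4$, and so on.

(ii) Every $c_{n,k}$ contains the factor $r^{(n)}$, which vanishes at $r=0$. This is consistent with the analyticity of Lamperti's law. That law survives in the trimmed case as the phase $\omega$ of the singularities.
\end{remark}

\subsection{Irrational Points}

Now let $x_0$ be irrational. Write $\|y\|$ for the distance from $y$ to the nearest integer, and set
\[
\delta_n=\|nx_0\|/n,\qquad\ell_n=\log(1/\delta_n),\qquad\mu(x_0)=\limsup_{n\to\infty}\frac{\ell_n}{\log n}.
\]
Thus $\mu(x_0)$ is the irrationality exponent: the supremum of the $\nu$ for which $|x_0-k/n|\le n^{-\nu}$ has infinitely many solutions. By Dirichlet's theorem, $2\le\mu(x_0)\le\infty$. Put
\[
\kappa=1+\alpha,\qquad X_n(m)=\max(m-\kappa n,0)\,\ell_n.
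\]
The next proposition says that a good approximation with denominator $n$ contributes roughly $e^{X_n(m)}$ to the $m$th Taylor coefficient.

\begin{proposition}\label{taylor}
There are real numbers $M_n(m)$ with the following properties, for $m,n\in\N$.

{\rm (i)} $\big|F^{(m)}(x_0)/m!-\sum_{n\le m}M_n(m)\big|\le(Cm)^m$.

{\rm (ii)} $|M_n(m)|\le\exp\{X_n(m)+\ell_n+Cn\}$.

{\rm (iii)} For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, whenever $\|nx_0\|<\rho/4$,
\[
\max\big(|M_n(m)|,|M_n(m+1)|\big)\ge\exp\{(m-\beta_n-1)\ell_n-\varepsilon m-C_\varepsilon n\}.
\]
\end{proposition}

\pf{Proposition \ref{taylor}}
(i) Put $M_n(m)=0$ if $\|nx_0\|\ge\rho/4$. Otherwise there is exactly one $k$ for which $u_0=nx_0-k$ satisfies $|u_0|<\rho/4$. Write $\eta=-\operatorname{sgn}u_0$, $\beta=\beta_n$ and $\delta=\delta_n$.

For $u$ near $u_0$, deform the path in \eqref{local} into the real segment from $0$ to $\eta\rho$, followed by the quarter circle from $\eta\rho$ to $-\ii\rho$. We keep $-\pi\le\arg s\le0$, and the pole is not crossed. Like $R$, the integral over the arc is analytic and bounded by $C^n$ for $|u|\le\rho/2$. By Cauchy's inequalities on $|x-x_0|\le\rho/(4n)$, these two terms contribute at most $C^n(Cn)^m$ to $|F_{n,k}^{(m)}(x_0)|/m!$.

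On the segment put $s=\eta nv$, so that $s-u=n(y_s-x)$ and $y_s-x_0=\eta(v+\delta)$. The contribution of the segment to $F_{n,k}^{(m)}(x_0)/m!$ is
\begin{equation}\label{M}
M_n(m):=(-1)^k\eta^m\mathcal I_m,\qquad
\mathcal I_m=\int_0^{\rho/n}\frac{v^\beta P(v)\sin\omega(v)}{(v+\delta)^{m+1}}\,\rmd v,
\end{equation}
where
\[
P(v)=\frac{n^\beta|c_{n,k}(y_s)|H(s,y_s)}{\pi\Gamma(\beta+1)},\qquad
\omega(v)=(n+r)\vartheta\Big(\frac kn+\eta v\Big)-\pi\beta{\bf 1}_{\{\eta=-1\}}.
\]
All other terms with $n\le m$ are covered by Proposition \ref{cauchy}(i). The function $F_*$ and the terms with $n>m$ are covered by Proposition \ref{series}. Adding the bounds proves (i).

(ii) We have $n\le\beta\le(2+r)n$ and $(\beta/e)^\beta\le\Gamma(\beta+1)\le\beta^\beta$. With \eqref{cb} and \eqref{Hb}, these give $C^{-n}\le P(v)\le C^n$. Also $\delta\le v+\delta\le1$ and $\beta\ge\kappa n$, so
\[
v^\beta(v+\delta)^{-m-1}\le(v+\delta)^{\kappa n-m-1}\le e^{X_n(m)+\ell_n}.
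\]

(iii) The sine in \eqref{M} may change sign, which is why we use two consecutive values of $m$. By \eqref{lam} and \eqref{rho}, $\omega$ is monotone on $[0,\rho/n]$, satisfies $|\omega'|\ge1/C$, and varies by at most $1$. Let $j\pi$ be a multiple of $\pi$ nearest to $\omega(0)$. Then $|\omega(v)-j\pi|\le\pi/2+1<\pi$ throughout.

Let $v_0\in[0,\rho/n]$ minimise $|\omega(v)-j\pi|$. Either $\omega(v_0)=j\pi$, or $v_0$ is an endpoint and $\omega-j\pi$ has no zero. In both cases $(v-v_0)\sin\omega(v)$ has constant sign and modulus at least $(v-v_0)^2/C$. Since $v_0+\delta\le1$,
\begin{align*}
|\mathcal I_m|+|\mathcal I_{m+1}|&\ge|\mathcal I_m-(v_0+\delta)\mathcal I_{m+1}|
=\int_0^{\rho/n}\frac{v^\beta P(v)\,|(v-v_0)\sin\omega(v)|}{(v+\delta)^{m+2}}\,\rmd v\\
&\ge C^{-n}\int_{\varepsilon\delta/2}^{\varepsilon\delta}\frac{v^\beta(v-v_0)^2}{(v+\delta)^{m+2}}\,\rmd v
\ge\frac{C^{-n}(\varepsilon\delta/2)^{\beta+3}}{12\,((1+\varepsilon)\delta)^{m+2}}.
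\end{align*}
This gives (iii).
\halmos

It remains to find orders $m$ at which a single denominator outweighs all the others. The following proposition, proved in the Appendix, shows that they exist for every irrational.

\begin{proposition}\label{dio}
Let $3/2\le\nu<\mu(x_0)$. There exist $b\in(0,1)$ and a sequence of pairs $(n,m)$ of positive integers, with $n\to\infty$, along which:

{\rm (i)} $n=o(m)$, $\ \liminf\ell_n/\log m\ge\nu$, and $\max_{j\le m+1}\ell_j=o(m)$;

{\rm (ii)} for each fixed $C>0$, eventually
\[
X_j(m)+Cj\le X_n(m)-bm\quad\text{for all }j\le m+1,\ j\ne n.
\]
\end{proposition}

\begin{theorem}\label{irr}
Let $0<\alpha<1$, $0<p<1$ and $r>0$. For every irrational $x\in(0,1)$, the density of the trimmed arcsine law satisfies
\begin{equation}\label{gev}
\limsup_{m\to\infty}\frac{\log|f^{(m)}(x)|}{m\log m}=1+\mu(x)\in[3,\infty].
\end{equation}
\end{theorem}

\pf{Theorem \ref{irr}}
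Take $x_0=x$ and put $t_m=F^{(m)}(x_0)/m!$. As $f=F'$ and $\log m!\sim m\log m$, we must show that $\limsup\log|t_m|/(m\log m)=\mu(x_0)$.

If $\mu(x_0)<\nu<\infty$, then $\ell_n\le\nu\log n+O(1)$. Parts (i) and (ii) of Proposition \ref{taylor} give $\log|t_m|\le\nu m\log m+O(m)$. This is the upper bound.

For the lower bound let $3/2\le\nu<\mu(x_0)$, and work along the pairs of Proposition \ref{dio}. Part (i) of that proposition gives $\|nx_0\|=ne^{-\ell_n}\to0$ and
\begin{equation}\label{big}
X_n(m)\sim m\ell_n\ge(\nu-o(1))\,m\log m.
\end{equation}
By Proposition \ref{taylor}(iii) with $\varepsilon=b/2$, there is $m'\in\{m,m+1\}$ such that
\[
|M_n(m')|\ge\exp\{X_n(m)-bm/2-o(m)\}.
\]
Since $X_j(m')\le X_j(m)+\ell_j$, Propositions \ref{taylor}(ii) and \ref{dio} give
\[
\sum_{j\le m',\,j\ne n}|M_j(m')|\le\exp\{X_n(m)-bm+o(m)\}=o(|M_n(m')|).
\]
The error $(Cm')^{m'}$ in Proposition \ref{taylor}(i) is also $o(|M_n(m')|)$, by \eqref{big} and $\nu>1$. Hence $t_{m'}\sim M_n(m')$, and $\log|t_{m'}|\ge(\nu-o(1))m'\log m'$. Let $\nu\uparrow\mu(x_0)$.
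\halmos

\begin{remark}
Upper bounds of Gevrey type at Diophantine points are familiar in small divisor problems, for series with poles at the roots of unity; see \citet{MS}. Theorem \ref{irr} gives the exact order, and needs no condition on the irrational point.
\end{remark}

\subsection{Trimming the Two Parameter Family}

In their Remark 2.2, IM suggest trimming $\PD(\alpha,\theta)$ as well. The singularities persist there.

\begin{theorem}\label{two}
Let $0<\alpha<1$, $0<p<1$, $\theta>0$ and $r\in\N$. In Definition \ref{defA}, take the weights obtained by deleting the $r$ largest terms of a $\PD(\alpha,\theta)$ sequence and renormalising. Then Theorem \ref{rat} holds with $r$ replaced by $r'=r+\theta/\alpha$ in $\beta_n$, $c_{n,k}$ and $\omega$, and with $B$ multiplied by a constant $\gamma_n>0$.
\end{theorem}

\pf{Theorem \ref{two}}
By \citet[Prop.~14]{PY97}, $\PD(\alpha,\theta)$ is the law of $(\Delta S_1^{(j)}/S_1)$ under the probability $\PP_\theta$ with density proportional to $S_1^{-\theta}$. Take $\Delta S_1^{(j)}=\Gamma_j^{-1/\alpha}$, with $(\Gamma_j)$ the points of a unit Poisson process. Then
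\[
S_1=\Gamma_r^{-1/\alpha}(\Sigma+{}^{(r)}T),\qquad\Sigma=\sum_{j\le r}(\Gamma_r/\Gamma_j)^{1/\alpha}\ge1,
\]
and $\Sigma$ is independent of $(\Gamma_r,\BB)$. Use $y^{-\theta}=\int_0^\infty w^{\theta-1}e^{-wy}\rmd w/\Gamma(\theta)$ and condition on $\Gamma_r$, to get
\begin{equation}\label{mix}
\EE_\theta e^{-\ii tZ_x}=\int_0^\infty D(t,x+\ii w/t)^{-r'}\,\Pi(\rmd w),\quad t>0.
\end{equation}
Here $\Pi(\rmd w)$ is a positive multiple of $w^{\theta-1}\EE(e^{-w\Sigma})\rmd w$. It is finite and has moments of all orders. We repeat the earlier argument with \eqref{mix} in place of $D(t,x)^{-r}$, and with $r'$ in all the notation.

We have $D(t,x+\ii w/t)=p\psi(w+\ii t(1-x))+q\psi(w-\ii tx)$. This has real part at least $1$, and $\psi'$ is bounded on $\{\re\lambda\ge-1\}$. So the range $t\le\tau$ again contributes an analytic function of $x$.

When $0<\re z<1$ and $\im z\ge0$, both summands of $L(z)$ have argument in $[-\pi\alpha,0]$. Thus on the half-strip $U+\ii[0,\infty)$, the function $L$ is bounded away from $0$ and has argument in that interval. On the same set, the points $\lambda=\ii t(1-z)$ and $\lambda=-\ii tz$ satisfy
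\begin{equation}\label{sector}
|\arg\lambda|\le2\pi/3,\qquad|\lambda|\ge8\rho t.
\end{equation}
The upper bounds in \eqref{cb} therefore extend to the half-strip, with a larger $C_0$. At $z=x+\ii w/t$ both exponentials in \eqref{split} have modulus $e^{-w}\le1$. So, for $\tau$ large enough, the proofs of Propositions \ref{inv} and \ref{series} apply with $a_{n,k}$ replaced by
\[
\tilde a_{n,k}(t,z)=\int_0^\infty a_{n,k}(t,z+\ii w/t)\,e^{-nw}\,\Pi(\rmd w).
\]
Denote the resulting integrals \eqref{Gnk} by $\tilde G_{n,k}$.

Fix $n,k$. By Cauchy's inequalities, every derivative of $c_{n,k}$ is bounded on $\{|z-x_0|\le2\rho\}+\ii[0,\infty)$, and $\lambda^jh^{(j)}(\lambda)$ is bounded on $\{|\arg\lambda|\le2\pi/3\}$ for every $j$. Using also \eqref{hb}, \eqref{sector} and the moments of $\Pi$, we find that uniformly in $|z-x_0|\le2\rho$ and $t\ge\tau$,
\[
\partial_t^j\tilde a_{n,k}(t,z)=O(t^{-j}),\qquad
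\tilde a_{n,k}(t,z)=\gamma_na_{n,k}(t,z)+O(1/t),
\]
where $\gamma_n=\int e^{-nw}\Pi(\rmd w)>0$. By the first estimate, repeated integration by parts in $t$ shows that $\tilde G_{n,k}$ is $\mathcal C^\infty$ near $x_0$ if $x_0\ne k/n$. By the second, $\tilde G_{n,k}-\gamma_nG_{n,k}$ is $\mathcal C^m$ near $x_0$ for all $m<\beta_n+1$, in particular for $m=\lceil\beta_n\rceil$. With these two facts the proof of Theorem \ref{rat} goes through.
\halmos

The excursion lengths of a Brownian bridge are $\PD(1/2,1/2)$ \citep{PPY}. So deleting the $r\ge1$ longest excursions turns L\'evy's uniform law into one whose distribution function has a singularity of order $(3n+r+1)/2$ at each reduced fraction $k/n\in(0,1)$. We have not proved the analogue of Theorem \ref{irr} for $\theta\ne0$.

\section{Discussion and Applications}\label{dis}

We return to $\PD_\alpha^{(r)}$, $r>0$, and note three consequences.

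First, the RHS of \eqref{gev} does not involve $\alpha$, $p$ or $r$, and classical theorems on $\mu$ \citep[see][]{Bugeaud} become statements about $f$. The limit superior equals $3$ at almost every $x$ and, by Roth's theorem, at every algebraic irrational. It is infinite exactly at the Liouville numbers. By the Jarn\'ik--Besicovitch theorem, the irrationals at which it is at least $s\ge3$ form a set of Hausdorff dimension $2/(s-1)$. A positive radius of convergence would force it to be at most $1$. So the Taylor series of $f$ has radius zero at every irrational.

Second, the results limit what exact formulae are possible. Let $K_n$ be the number of distinct species in a sample of size $n$ from $\PD_\alpha^{(r)}$. Then $\EE A^n=\EE p^{K_n}$ \citep{Pitman}, so that
\[
\sum_{n\ge0}z^n\,\EE p^{K_n}=\EE(1-zA)^{-1},\quad|z|<1.
\]
For $r=0$ this is Lamperti's function $(q+p(1-z)^{\alpha-1})/(q+p(1-z)^\alpha)$, which continues analytically across $(1,\infty)$. For $r>0$ the RHS is still analytic off $[1,\infty)$, but this half-line is a natural boundary. Indeed, a continuation across any part of it would, by Stieltjes inversion, make $f$ analytic on an interval, contrary to Theorem \ref{rat}. Hence Lamperti's formula has no elementary counterpart. Also, the sequence $(\EE p^{K_n})$ satisfies no nontrivial linear recurrence with polynomial coefficients, since such a recurrence would allow only finitely many singular points.

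Third, the parameters $\alpha$ and $r$ are determined by the restriction of $f$ to any subinterval of $(0,1)$, even when $p$ is unknown. By Theorem \ref{rat}(ii), at a reduced fraction $k/n$ the number $\beta_n$ is the supremum of the $\gamma$ for which $F$ agrees with some polynomial up to $O(|x-k/n|^\gamma)$. As a function of $n$ it is linear, with slope $1+\alpha$ and intercept $\alpha r$. Two fractions with different denominators therefore reveal how many jumps were deleted.

\section{Appendix: Proof of Proposition \ref{dio}}

Once (i) is known, $X_n(m)\sim m\ell_n$ and $\ell_n\to\infty$. So (ii) is immediate when $\kappa j>m$, because then $X_j(m)+Cj\le C(m+1)$. In proving (ii) we therefore assume $\kappa j\le m$.

\medskip\noindent{\it Case 1: $\mu(x_0)>2$.}
We may suppose $\nu>2$. There are infinitely many reduced fractions with $|x_0-k/n|\le n^{-\nu}$. For these, with $n$ large, put $\ell=\ell_n\ge\nu\log n$ and $m=\lfloor n\ell\rfloor$. Then
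\[
\log(m+1)\le(1/\nu+o(1))\ell,\qquad\log\big(n(m+1)\big)\le(2/\nu+o(1))\ell.
\]
Let $j\le m+1$. If $n$ does not divide $j$, every fraction with denominator $j$ is at distance at least $1/(nj)$ from $k/n$. Hence $\delta_j\ge1/(n(m+1))-e^{-\ell}$, and $\ell_j\le(2/\nu+o(1))\ell$, uniformly in $j$. If $j=sn$ with $s\in\N$, then $s\|nx_0\|\le(m+1)e^{-\ell}<1/2$, and so $\ell_j=\ell$. These facts give (i).

If $n$ does not divide $j$, then $X_j(m)+Cj\le(2/\nu+o(1))m\ell$, which is eventually below $X_n(m)-m$. If $j=sn$ with $s\ge2$, then eventually
\[
X_j(m)+Cj-X_n(m)=-\kappa(s-1)n\ell+Csn\le-(s-1)n(\kappa\ell-2C)\le-m.
\]
So (ii) holds with any $b\in(0,1)$.

\medskip\noindent{\it Case 2: $\mu(x_0)=2$.}
Now several fractions can approximate $x_0$ about equally well. We select $n$ as a P\'olya peak, a device from the theory of meromorphic functions \citep{Edrei}. Choose $0<c<\min(1/8,2-\nu)$ so small that
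\begin{equation}\label{conc}
2(s-1-\log s)\ge c\,(1+s+|\log s|)\quad\text{for }s>0,\ |s-1|\ge1/25.
\end{equation}
Put $g_j=\ell_j-2\log j$. Then $g_j+c\log j$ is unbounded above, while $g_j-c\log j\to-\infty$. Take an arbitrarily large $n_0$ at which the first sequence attains a new maximum. Let $n$ maximise the second sequence over $j\ge n_0$.

For $j\ge n_0$ we have $g_j\le g_n+c\log(j/n)$. In particular $g_{n_0}\le g_n$. For $j<n_0$ we then have $g_j\le g_{n_0}+c\log(n_0/j)\le g_n+c\log(n/j)$. Thus, writing $s=j/n$,
\begin{equation}\label{peak}
\ell_j-\ell_n\le2\log s+c|\log s|,\quad j\in\N.
\end{equation}

We claim that
\begin{equation}\label{gap}
\ell_j-\ell_n\le2(s-1)-c(1+s),\quad j\ne n.
\end{equation}
For $|s-1|\ge1/25$ this follows from \eqref{conc} and \eqref{peak}. Otherwise let $d=|j-n|$, so that $1\le d<n/25$. Applying \eqref{peak} to $d$ gives $\delta_d\ge(n/d)^{3/2}\delta_n$, and hence $\|dx_0\|\ge5\|nx_0\|$. By the triangle inequality, $\|jx_0\|\ge4\|nx_0\|$. So $\delta_j\ge3\delta_n$ and $\ell_j-\ell_n\le-1$. In this range the RHS of \eqref{gap} exceeds $-1$, which proves the claim.

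Set $m=\lfloor\kappa n\ell_n/2\rfloor$. Taking $j=1$ in \eqref{peak} gives $\ell_n\ge(2-c)\log n\ge\nu\log n$. Also $\ell_j=O(\log(j+1))$, since $\mu(x_0)$ is finite. So $\log m\sim\log n$, and (i) follows.

Finally, use \eqref{gap}, whose RHS is at least $-3$, together with $2m\le\kappa n\ell_n\le2m+2$. For $j\ne n$ and $\kappa j\le m$,
\begin{align*}
X_j(m)-X_n(m)&=(m-\kappa j)(\ell_j-\ell_n)-(s-1)\kappa n\ell_n\\
&\le m\big(2(s-1)-c(1+s)\big)+3\kappa j-2m(s-1)+2\\
&=-cm(1+s)+3\kappa ns+2.
\end{align*}
Since $Cj=Cns$ and $n=o(m)$, (ii) holds with $b=c/2$.
\halmos

\end{document}
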